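# How weak can an auxiliary marker be? Minimax classification without class identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When disease status cannot be observed, a classification rule can still be trained with an auxiliary marker that has a different normal distribution in each class. A natural first step is to fit this mixture to the markers alone. If the class means differ by $\delta$, that step requires of order $\delta^{-12}$ subjects. We ask how far the feature variables can lower this cost. We determine the minimax excess misclassification rate, and the minimax rate for estimating the prevalence and the marker means, up to constant factors. The rates hold jointly in the sample size, the marker separation $\delta$, the number of features, and the strength $\tau$ of the association between features and disease. As $\tau$ grows, the required sample size passes through five regimes: $\delta^{-12}$, $\tau^{-2}\delta^{-4}$, $\delta^{-10}$, $\tau^{-2}\delta^{-6}$ and $\delta^{-8}$. Features that are nearly useless for prediction can therefore reduce the sample size by a factor of $\delta^{4}$, and stronger features give no further reduction. One procedure attains all the rates without knowing $\delta$ or $\tau$.

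**Keywords**

Auxiliary marker; Missing class labels; Gaussian mixture; Method of moments; Weak instruments; Minimax rate

## 1 Introduction

Many disorders have no gold standard diagnosis, so rules for detecting them must be learned without class labels. Wang et al. (2013) proposed to replace the labels by an auxiliary marker $Z$, which is measured only in the training sample. In their model, $Z$ is normal within each class and is independent of the features $X$ given the class. Their procedure first estimates the marker means and variances from the marginal likelihood of $Z$. It then holds these estimates fixed while a pseudo-EM algorithm learns a rule based on $X$. Their asymptotic theory keeps the marker distribution fixed, and so does not say how informative the marker has to be.

The first of these steps is the mixture problem of Pearson (1894), which is known to be expensive. Kalai, Moitra and Valiant (2010) showed that six moments identify a mixture of two normal distributions. For means at distance $\delta$, Hardt and Price (2015) proved that of order $\epsilon^{-2}\delta^{-12}$ observations suffice to estimate the weights within $\epsilon$ and the means within $\epsilon\delta$, and that the exponent 12 is optimal. Wu and Yang (2020) treated a common variance, and Manole and Ho (2020) treated known weights. Nguyen et al. (2026) obtained separation-dependent minimax rates for any fixed number of components. For two components with unequal variances, their exponent is again 12. All these results concern a sample from the mixture alone.

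In marker-assisted classification the features are also available, and they shift the mixing weight without changing the components. Such variables have been used to obtain identification in econometrics (Henry, Kitamura and Salanié 2014; Jochmans, Henry and Salanié 2017). They also appear as gating variables in mixtures of experts, where convergence rates are available for parametric gates (e.g., Nguyen, Ho and Rinaldo 2025). Feller et al. (2016) documented the failure of likelihood methods under weak separation and discussed the role of covariates. Closest in spirit is the work of Abraham, Gassiat and Naulet (2023), who found minimax rates for multinomial hidden Markov models when both the dependence and the separation are weak. To our knowledge, it has not been asked how strongly a covariate must be related to the class before it improves on the exponent 12, or what the exponent then becomes.

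In this work we answer both questions, with no model for the conditional probability of disease. Features begin to help when their association with the disease exceeds $\delta^4$. The gain stops between $\delta^3$ and $\delta^2$, resumes between $\delta^2$ and $\delta$, and then stops for good. The reason is that one cross-moment with the features can replace Pearson's sixth moment, a second can replace his fifth, and none can replace his fourth. We prove matching upper and lower bounds, and we determine how they change when the association is spread over many features.

## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{-1,1\}$ be the disease status, $X\in\mathbb R^q$ the features and $Z$ a scalar marker. We observe $n$ independent copies of $(X,Z)$. Fix $p_0\in(0,1/2)$. For $0<\delta\le1$ and $\tau\ge0$, let $\mathcal P=\mathcal P(\delta,\tau,q)$ consist of the distributions of $(X,Z,D)$ such that:

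- **(c.1)** $Z$ and $X$ are independent given $D$, and $Z\mid D=d\sim N(\mu_d,\sigma_d^2)$, where $|\mu_d|\le1$, $0<\sigma_d^2\le2$ and $p=\Pr(D=1)\in[p_0,1-p_0]$;
- **(c.2)** $\Delta=\mu_1-\mu_{-1}\ge\delta$;
- **(c.3)** $E(XX^T)\preceq I_q$ and $\|\mathrm{Cov}(X,D)\|\ge\tau$.

Conditions (c.1) and (c.2) are a quantitative version of the model of Wang et al. (2013). For centered features with identity covariance, $\|\mathrm{Cov}(X,D)\|$ is, up to a bounded factor, the multiple correlation between $D$ and $X$.

Let $\mathcal G$ be the class of linear rules $g(x)=\mathrm{sign}(b_0+b^Tx)$, with $\mathrm{sign}(0)=1$. We evaluate an arbitrary rule $g$ by its excess risk

$$\mathcal E(g)=\Pr\{g(X)\ne D\}-\inf_{\tilde g\in\mathcal G}\Pr\{\tilde g(X)\ne D\}.$$

We evaluate an estimate $\theta'$ of $\theta=(p,\mu_1,\mu_{-1},\sigma_1^2,\sigma_{-1}^2)$ by

$$\ell(\theta',\theta)=1\wedge\Big\{|p'-p|+\max_d|\mu_d'-\mu_d|/\Delta\Big\}.$$

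Here $\wedge$ and $\vee$ denote minimum and maximum. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p_0$.

Put $m=(\mu_1+\mu_{-1})/2$. Since $E(Z\mid X)=m+\Delta E(D\mid X)/2$, every rule satisfies

$$\Pr\{g(X)\ne D\}=\tfrac12-E\{(Z-m)g(X)\}/\Delta. \tag{1}$$

In particular, the Bayes rule is $\mathrm{sign}\{E(Z\mid X)-m\}$. The regression of $Z$ on $X$ ranks the subjects correctly, and the mixture model is needed to find the cutoff $m$.

### 2.2 Moment equations with a feature score

For $\Delta>0$ we use the coordinates of Hardt and Price (2015),

$$\alpha=p(1-p)\Delta^2,\qquad \beta=(1-2p)\Delta,\qquad \gamma=(\sigma_1^2-\sigma_{-1}^2)/\Delta .$$

Then $\Delta^2=\beta^2+4\alpha$ and $m=EZ+\beta/2$. The variable $U=\mu_D-EZ$ satisfies $U^2=\alpha+\beta U$, so its cumulant generating function $K$ solves $\ddot K=\alpha+\beta\dot K-\dot K^2$. Also, $\log Ee^{tZ}$ differs from $K(t+\gamma t^2/2)$ by a quadratic in $t$. Hence the cumulants $\kappa_j$ of $Z$, for $j\ge3$, are polynomials in $(\alpha,\beta,\gamma)$. The first three are

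$$
\begin{aligned}
\kappa_3&=\alpha(\beta+3\gamma),\\
\kappa_4&=\alpha(\beta^2-2\alpha+6\beta\gamma+3\gamma^2),\\
\kappa_5&=\alpha\{\beta^3-8\alpha\beta+10\gamma(\beta^2-2\alpha)+15\beta\gamma^2\}.
\end{aligned}\tag{2}
$$

Now let $W$ be a function of $X$ with $EW^2\le1$. Define the cross-cumulants $\nu_j$ by $\sum_j\nu_jt^j/j!=E(We^{tZ})/Ee^{tZ}$. Then $\nu_1=\Delta\,\mathrm{Cov}(W,D)/2$. Because $E(W\mid D)$ is affine in $U$, the series equals $\nu_0+(\nu_1/\alpha)\dot K(t+\gamma t^2/2)$. It follows that $\nu_2=c_2\nu_1$ and $\nu_3=c_3\nu_1$, where

$$c_2=\beta+\gamma,\qquad c_3=\beta^2-2\alpha+3\beta\gamma . \tag{3}$$

Any score correlated with the disease thus supplies equations that involve only the marker parameters. From (2) and (3),

$$\alpha=\frac{3c_2\kappa_3-2\kappa_4}{3c_2^2-2c_3},\qquad \beta=\frac12\Big(3c_2-\frac{\kappa_3}{\alpha}\Big),\qquad 3c_2^2-2c_3=\Delta^2+3\gamma^2>0. \tag{4}$$

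These rational formulas take the place of Pearson's equation of degree nine. When $W$ is weak, however, $c_2$ and $c_3$ are poorly estimated, and higher marginal moments are preferable. The procedure below does not need to know which case applies.

### 2.3 The classification rule

Consider the ten moments $EZ^j$ $(1\le j\le6)$ and $E(WZ^j)$ $(0\le j\le3)$. With $w_d=E\{W1(D=d)\}$, we have $E(WZ^j)=\sum_dw_dE(Z^j\mid D=d)$. The ten moments therefore form a polynomial map $T(\theta,w)$, which we consider on the compact set

$$\Theta=\{p_0\le p\le1-p_0,\ \ -1\le\mu_{-1}\le\mu_1\le1,\ \ 0\le\sigma_d^2\le2,\ \ |w_d|\le1\}.$$

**(Score step)**—With $N=\lfloor n/4\rfloor$, compute

$$\hat a=\frac1{2N}\sum_{i=1}^N(X_{2i}-X_{2i-1})(Z_{2i}-Z_{2i-1}).$$

Set $W=\hat a^TX/\|\hat a\|$, or $W=0$ if $\hat a=0$.

**(Marker step)**—Let $\hat T$ be the ten empirical moments of the remaining $n-2N$ subjects. Choose $(\hat\theta,\hat w)$ to minimize $\|T(\theta,w)-\hat T\|$ over $\Theta$, and set $\hat m=(\hat\mu_1+\hat\mu_{-1})/2$.

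**(Rule step)**—Choose $\hat g$ to maximize $\sum_{i=1}^n(Z_i-\hat m)g(X_i)$ over $\mathcal G$.

The first step is the split-sample instrument of Angrist and Krueger (1995). The last is a weighted classification problem with labels $\mathrm{sign}(Z_i-\hat m)$ and weights $|Z_i-\hat m|$. Similar criteria are used in outcome weighted learning (Zhao et al. 2012) and in learning with noisy labels (Natarajan et al. 2013).

## 3 Theoretical Properties

All the rates are governed by

$$\Lambda(\delta,\tau)=\max\{\delta^6,\ \ \delta^5\wedge\tau\delta^2,\ \ \delta^4\wedge\tau\delta^3\}. \tag{5}$$

For $\delta\le1$, checking the five ranges of $\tau$ in Table 1 gives the dual expression

$$\Lambda(\delta,\tau)=\min\{\delta^6\vee\tau\delta^2,\ \ \delta^5\vee\tau\delta^3,\ \ \delta^4\}. \tag{6}$$

The terms of (5) correspond to three sets of moments that identify the mixture. The terms of (6) correspond to three sets that fail to identify it.

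We first show that the moment equations are stable. The quantities $\kappa_1,\dots,\kappa_6$ and $\nu_1,\nu_2,\nu_3$ are polynomials in $T$, so they are defined throughout $\Theta$. Proofs of all the theorems are in the appendix.

**Theorem 1**—Let $(\theta,w)$ and $(\theta',w')$ belong to $\Theta$. Suppose the first point has $\Delta>0$, and put $\tau_W=2|\nu_1|/\Delta$ at that point. Then

$$\ell(\theta',\theta)\lesssim\frac{\|T(\theta',w')-T(\theta,w)\|}{\Lambda(\Delta,\tau_W)}.$$

No separation is required of the second point, and the difference between the variances need not be small.

When there are many features, part of their strength is lost in estimating the score. The effective strength and the resulting rate are

$$\tau_n=\tau\min\big\{1,\ \tau\delta\sqrt{n/q}\big\},\qquad r_n=1\wedge\frac1{\sqrt n\,\Lambda(\delta,\tau_n)}.$$

**Theorem 2**—For all $n\ge4$, $q\ge1$, $0<\delta\le1$ and $\tau\ge0$, the procedure of Section 2.3 satisfies

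$$\sup_{\mathcal P}E\,\ell(\hat\theta,\theta)\lesssim r_n,\qquad \sup_{\mathcal P}E\,\mathcal E(\hat g)\lesssim1\wedge\Big(\sqrt{\frac{q}{n\delta^2}}+r_n\Big).$$

The next theorem shows that both bounds are sharp in all four parameters.

**Theorem 3**—There are constants $\delta_0,\tau_0>0$ such that, for all $n\ge1$, $q\ge1$, $0<\delta\le\delta_0$ and $0\le\tau\le\tau_0$:

- **a.** every estimator $\tilde\theta$ has $\sup_{\mathcal P}E\,\ell(\tilde\theta,\theta)\gtrsim r_n$;
- **b.** every estimated rule $\tilde g$, linear or not, has $\sup_{\mathcal P}E\,\mathcal E(\tilde g)\gtrsim1\wedge\{\sqrt{q/(n\delta^2)}+r_n\}$;
- **c.** if $\tilde m$ depends only on $Z_1,\dots,Z_n$, then the rule $\tilde g=\mathrm{sign}\{E(Z\mid X)-\tilde m\}$, which is given the true regression function, has $\sup_{\mathcal P}E\,\mathcal E(\tilde g)\gtrsim1\wedge(\sqrt n\,\delta^6)^{-1}$.

These bounds remain true if $\mathcal P$ is restricted to distributions whose Bayes rule is linear.

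To interpret the rates, suppose first that $q\le\delta^{-2}$. If $\tau>\delta^4$ and $\tau_n<\tau$, then $\sqrt n\Lambda(\delta,\tau)\le\sqrt n\tau\delta^2<1$. Hence replacing $\tau_n$ by $\tau$ does not change $r_n$. The term involving $q$ is dominated, so both minimax risks have order $1\wedge\{\sqrt n\Lambda(\delta,\tau)\}^{-1}$. The sample size necessary and sufficient for a small risk $\epsilon$ is then of order $\epsilon^{-2}$ times the last column of Table 1.

**Table 1.** The five regimes for $q\le\delta^{-2}$.

| Feature strength | Identifying moments | Least accurate of these | $\Lambda^{-2}$ |
|---|---|---|---|
| $\tau\le\delta^4$ | $\kappa_3,\kappa_4,\kappa_5,\kappa_6$ | $\kappa_6$ | $\delta^{-12}$ |
| $\delta^4\le\tau\le\delta^3$ | $c_2,\kappa_3,\kappa_4,\kappa_5$ | $c_2$ | $\tau^{-2}\delta^{-4}$ |
| $\delta^3\le\tau\le\delta^2$ | $c_2,\kappa_3,\kappa_4,\kappa_5$ | $\kappa_5$ | $\delta^{-10}$ |
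| $\delta^2\le\tau\le\delta$ | $c_2,c_3,\kappa_3,\kappa_4$ | $c_3$ | $\tau^{-2}\delta^{-6}$ |
| $\delta\le\tau\le\tau_0$ | $c_2,c_3,\kappa_3,\kappa_4$ | $\kappa_4$ | $\delta^{-8}$ |

The first row is the rate of Hardt and Price (2015). Part (c) carries their lower bound over to classification: a cutoff fitted to the markers alone stays in the first row for every $\tau\le\tau_0$.

Next, fix $\tau\in(0,\tau_0]$ and let $q$ grow. Classification then requires of order $\epsilon^{-2}(q\delta^{-2}+\delta^{-8})$ subjects, with constants depending on $\tau$. Until $q$ reaches $\delta^{-6}$, the single cutoff costs more than all the slope coefficients together. For the marker parameters, the rate $1\wedge n^{-1/2}\delta^{-4}$ holds for every $q\le n$. This includes the range $n\delta^2\ll q\le n$, in which no classifier is uniformly consistent.

## 4 Discussion

In marker-assisted classification, information flows in both directions. The marker supervises the features, and the features serve as instruments for the marker distribution. Fitting that distribution from the markers alone can inflate the required sample size by a factor of order $\delta^{-4}$. Our results concern this first stage and the limits that apply to all procedures. We have not analyzed the pseudo-EM iteration itself.

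The same minimax rates hold for a multivariate normal marker when (c.2) is imposed on one designated coordinate, as in the labeling convention of Wang et al. (2013). The upper bounds use only that coordinate, and the lower bounds take the other coordinates to be independent noise. If several coordinates are known to be informative, or the two variances are known to be equal, faster rates may be possible.

The results are statistical. The constants are not optimized, and the rule step is an exact empirical risk minimization. A weighted support vector machine is its natural convex relaxation, but Theorem 2 does not cover that relaxation.

## References

Abraham K, Gassiat E, Naulet Z. Fundamental limits for learning hidden Markov model parameters. IEEE Transactions on Information Theory. 2023; 69. arXiv:2106.12936.

Angrist JD, Krueger AB. Split-sample instrumental variables estimates of the return to schooling. Journal of Business & Economic Statistics. 1995; 13:225–235.

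Feller A, Greif E, Miratrix L, Pillai N. Principal stratification in the Twilight Zone: weakly separated components in finite mixture models. 2016. arXiv:1602.06595.

Hardt M, Price E. Tight bounds for learning a mixture of two Gaussians. Proceedings of STOC. 2015. arXiv:1404.4997.

Henry M, Kitamura Y, Salanié B. Partial identification of finite mixtures in econometric models. Quantitative Economics. 2014; 5:123–144.

Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer; 2003.

Jochmans K, Henry M, Salanié B. Inference on two-component mixtures under tail restrictions. Econometric Theory. 2017; 33:610–635.

Kalai AT, Moitra A, Valiant G. Efficiently learning mixtures of two Gaussians. Proceedings of STOC. 2010:553–562.

Manole T, Ho N. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. 2020. arXiv:2006.00704.

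Natarajan N, Dhillon IS, Ravikumar P, Tewari A. Learning with noisy labels. Advances in Neural Information Processing Systems. 2013; 26.

Nguyen H, Ho N, Rinaldo A. Convergence rates for softmax gating mixture of experts. 2025. arXiv:2503.03213.

Nguyen H, Le D, Rinaldo A, Ho N. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. 2026. arXiv:2612.46005.

Pearson K. Contributions to the mathematical theory of evolution. Philosophical Transactions of the Royal Society A. 1894; 185:71–110.

Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

Wang Y, Chen H, Zeng D, Mauro C, Duan N, Shear MK. Auxiliary marker-assisted classification in the absence of class identifiers. Journal of the American Statistical Association. 2013; 108:553–565.

Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics. 2020; 48:1981–2007.

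Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. Journal of the American Statistical Association. 2012; 107:1106–1118.

## APPENDIX

Throughout, primes refer to a second parameter point and dots denote derivatives. We write $u=(\alpha,\beta,\gamma)$ and $\mathcal U=\{u:\alpha>0\}$.

### Proof of Theorem 1

**Lemma 1**—The maps $F_5=(c_2,\kappa_3,\kappa_4,\kappa_5)$ and $F_6=(\kappa_3,\kappa_4,\kappa_5,\kappa_6)$ are injective on $\mathcal U$ and have injective differentials. Consequently, for each compact subset of $\mathcal U$ there is a constant $C$ such that $\|u-u'\|\le C\|F_j(u)-F_j(u')\|$ on that subset.

*Proof.* For $F_5$, use $(\alpha,c_2,\kappa_3)$ as global coordinates on $\mathcal U$. Fix $c_2=c$ and $\kappa_3=\kappa$, so that $\beta=(3c-\kappa/\alpha)/2$ and $\gamma=c-\beta$. Let $H=\kappa_5-10c\kappa_4+10c^2\kappa$. Substitution in (2) gives

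$$\kappa_4=-2\alpha^2-\tfrac32c^2\alpha+3c\kappa-\frac{\kappa^2}{2\alpha} \tag{7}$$

and

$$H=\alpha\beta(6\beta^2+12\alpha-5c^2)=18c\alpha^2+\big(\tfrac{51}4c^3-6\kappa\big)\alpha-\tfrac{71}4c^2\kappa+\frac{27c\kappa^2}{4\alpha}-\frac{3\kappa^3}{4\alpha^2}.$$

It suffices to show that the divided differences of $\kappa_4$ and $H$ between $\alpha,\alpha'>0$ cannot both vanish. They are read as derivatives when $\alpha=\alpha'$.

Put $S=\alpha+\alpha'$, $\Pi=\alpha\alpha'$ and $V=4S+3c^2$. The divided difference of $\kappa_4$ vanishes exactly when $\kappa^2=\Pi V$. In that case the divided difference of $H$ is

$$-\tfrac32c(6S+5c^2)+\kappa\Big(\frac{3VS}{4\Pi}-6\Big). \tag{8}$$

Since $\sqrt\Pi\le S/2$, the absolute value of the second term is at least

$$\sqrt V\Big(\frac{3VS}{4\sqrt\Pi}-6\sqrt\Pi\Big)\ge\sqrt V\big(\tfrac32V-3S\big)=\tfrac32\sqrt V(2S+3c^2).$$

This exceeds the absolute value of the first term, because

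$$V(2S+3c^2)^2-c^2(6S+5c^2)^2=2(2S+c^2)^3>0 .$$

So (8) is nonzero.

The statement for $F_6$ is essentially known (Kalai, Moitra and Valiant 2010; Hardt and Price 2015), and we include a short proof. The former paper shows that a nontrivial linear combination of $k$ normal densities with distinct variances has at most $2(k-1)$ zeros. Having at most six sign changes is preserved under pointwise limits. It therefore holds for every combination of four normal densities, and for every pointwise limit of such combinations. If a continuous function with at most six sign changes is orthogonal to all polynomials of degree at most six, it is zero: integrate it against a polynomial with the same sign pattern.

Represent $u$ by a mixture density $f_u$ with mean zero and a fixed, sufficiently large total variance. If $F_6(u)=F_6(u')$, the preceding argument gives $f_u=f_{u'}$. If a directional derivative of $F_6$ vanishes, it gives that the same directional derivative of $f_u$ vanishes, since that derivative is a limit of difference quotients. Distinct normal densities are linearly independent over the polynomials. Hence $u=u'$ in the first case. In the second case the derivatives of $p,\mu_d,\sigma_d^2$ all vanish, so the direction is zero.

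If the final assertion failed, there would be convergent sequences with $\|F_j(u)-F_j(u')\|/\|u-u'\|\to0$. Injectivity forces a common limit. A limit point of $(u-u')/\|u-u'\|$ is then a nonzero null vector of the differential, a contradiction. ∎

Let $\varepsilon=\|T(\theta',w')-T(\theta,w)\|$. Each of $\kappa_1,\dots,\kappa_6,\nu_1,\nu_2,\nu_3$ differs by $O(\varepsilon)$ between the two points. The relations $\nu_j=c_j\nu_1$ hold at every point of $\Theta$ with positive mean gap, and $\nu_1=0$ at the other points. So if $\varepsilon/|\nu_1|$ is small enough, then $|\nu_1'|\ge|\nu_1|/2$, $\Delta'>0$, and

$$|c_j'-c_j|\lesssim(1+|c_j|)\,\varepsilon/|\nu_1|,\qquad j=2,3. \tag{9}$$

By (5), we must prove $\ell\lesssim h$ for each of

$$h=h_4=\frac{\varepsilon}{\Delta^4\wedge\tau_W\Delta^3},\qquad h=h_5=\frac{\varepsilon}{\Delta^5\wedge\tau_W\Delta^2},\qquad h=h_6=\frac{\varepsilon}{\Delta^6}.$$

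Since $\ell\le1$, we may assume that $h$ is small. We have $\mu_1=\kappa_1+(1-p)\Delta$ and $\mu_{-1}=\kappa_1-p\Delta$. Also $\varepsilon\lesssim h\Delta$, because $\Delta\le2$. It is therefore enough to show that

$$|p'-p|+|\Delta'/\Delta-1|=O(h). \tag{10}$$

*The bound for $h=h_4$.* Put $R=(\Delta^2+3\gamma^2)^{1/2}$. Since $\Delta|\gamma|\le2$,

$$\Delta\le R\lesssim1/\Delta,\qquad|c_2|\lesssim R,\qquad|c_3|\lesssim1,\qquad|\kappa_3|\lesssim\Delta^2R,\qquad\alpha\asymp\Delta^2 .$$

We have $\varepsilon\le h\Delta^4$ and $\varepsilon/|\nu_1|\le2h\Delta^2$. By (9), $|c_2'-c_2|\lesssim h\Delta$ and $|c_3'-c_3|\lesssim h\Delta^2$.

In the formula for $\alpha$ in (4), the denominator $R^2$ therefore changes by $O(h\Delta R)$, and the numerator $\alpha R^2$ changes by $O(h\Delta^3R)$. Thus $\alpha'/\alpha=1+O(h\Delta/R)$. Since $|\kappa_3/\alpha|\lesssim R$, the formula for $\beta$ gives $\beta'-\beta=O(h\Delta)$. Now (10) follows from $\Delta^2=\beta^2+4\alpha$ and $1-2p=\beta/\Delta$.

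*The bounds for $h=h_5$ and $h=h_6$.* As in Hardt and Price (2015), we combine compactness with a separate treatment of large variance gaps. If the bound fails, there is a sequence of pairs with $h/\ell\to0$, and hence $h\to0$. We obtain a contradiction by proving (10) along a subsequence. For both choices of $h$ we have $\varepsilon\le2h\Delta^5$.

Write $s=1-2p$, $v=p(1-p)=(1-s^2)/4$ and $\omega=\sigma_1^2-\sigma_{-1}^2$. Then (2) becomes

$$
\begin{aligned}
\kappa_3&=v\Delta(3\omega+s\Delta^2),\\
\kappa_4&=v\{3\omega^2+6s\omega\Delta^2+(s^2-2v)\Delta^4\},\\
\kappa_5&=v\Delta\{15s\omega^2+10(s^2-2v)\omega\Delta^2+(s^3-8vs)\Delta^4\}.
\end{aligned}\tag{11}
$$

By continuity, (11) also holds at $\Delta=0$. If $\Delta>0$ and $\kappa_3=0$, then $\kappa_4=-2v\Delta^4(s^2/3+v)<0$. Hence

$$\Delta=0\quad\text{if and only if}\quad\kappa_3=0\text{ and }\kappa_4\ge0. \tag{12}$$

Moreover, $\kappa_3=\kappa_4=0$ only when $\Delta=\omega=0$. Replacing $(\Delta,\omega)$ by $(r\Delta,r^2\omega)$ multiplies $\kappa_j$ by $r^j$, so compactness gives

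$$|\kappa_3|^{1/3}+|\kappa_4|^{1/4}\asymp\Delta+|\omega|^{1/2}. \tag{13}$$

Put $\rho=\Delta+|\omega|^{1/2}$ and consider the rescaled points $(s,\Delta/\rho,\omega/\rho^2)$ and $(s',\Delta'/\rho,\omega'/\rho^2)$. Their values of $\kappa_3$ and $\kappa_4$ differ by $O(h)$. By (13) both sequences are bounded, and we may assume that they converge. The limits share $\kappa_3$ and $\kappa_4$. By (12), their second coordinates are either both positive or both zero.

Suppose that both are positive. Then $\rho=O(\Delta)$, and the points $(\alpha/\rho^2,\beta/\rho,\gamma/\rho)$ and $(\alpha'/\rho^2,\beta'/\rho,\gamma'/\rho)$ eventually lie in a compact subset of $\mathcal U$. If $h=h_6$, their images under $F_6$ differ by $O(h)$. If $h=h_5$, then $\varepsilon/|\nu_1|\le2h\Delta$ and $c_2=O(1)$, so by (9) their images under $F_5$ differ by $O(h)$. In either case Lemma 1 gives (10).

Suppose that both are zero. Put $t=\Delta^2/\omega$, $x=\Delta'/\Delta$ and $y=\omega'/\omega$. Then $t\to0$ and $x^2t\to0$. Equality of the limiting fourth cumulants shows that $y$ has a finite nonzero limit. By (11),

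$$G_t(s',x,y)=\Big(\frac{\kappa_3'}{\Delta\omega},\ \frac{\kappa_4'}{\omega^2},\ \frac{\kappa_5'}{\Delta\omega^2}\Big)$$

is a polynomial in $(t,s',x,y)$, with $G_0=(3v'xy,\ 3v'y^2,\ 15v's'xy^2)$. Eventually $|\omega|\ge\Delta^2$, so

$$G_t(s',x,y)-G_t(s,1,1)=O(\varepsilon/\Delta^5)=O(h). \tag{14}$$

The first coordinate of (14) gives $v'x(3y+s'x^2t)-3v\to0$. Thus $x$ and $y$ have finite positive limits.

On $\{|s'|<1,\ x>0,\ y>0\}$, the map $G_0=(g_1,g_2,g_3)$ has a smooth left inverse, given by

$$s'x=\frac{g_3}{5g_2},\qquad x^2=\Big(\frac{g_3}{5g_2}\Big)^2+\frac{4g_1^2}{3g_2},\qquad y=\frac{xg_2}{g_1}.$$

It follows from (14) that $(s',x,y)$ and $(s,1,1)$ have the same limit, and the Jacobian of $G_0$ is invertible there. The average of the Jacobian of $G_t$ along the segment joining the two points converges to this matrix. Hence (14) yields $(s'-s,\,x-1,\,y-1)=O(h)$, which implies (10). ∎

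### Proof of Theorem 2

Condition on the first $2N$ subjects. Since $EW^2\le1$ and $E(Z^{12}\mid X)\lesssim1$, the conditional mean of $\|\hat T-T(\theta,w)\|$ is $O(n^{-1/2})$. By the definition of the estimator, $\|T(\hat\theta,\hat w)-T(\theta,w)\|\le2\|\hat T-T(\theta,w)\|$. Theorem 1 then gives

$$E(\ell\mid\hat a)\lesssim1\wedge\{\sqrt n\,\Lambda(\delta,\tau_W)\}^{-1}. \tag{15}$$

As $\Lambda\ge\delta^6$, this proves the first bound when $\tau=0$.

Let $\tau>0$ and $a=\mathrm{Cov}(X,Z)$. Then $\|a\|\ge\tau\Delta/2$ and $\tau_W=2|\hat a^Ta|/(\Delta\|\hat a\|)$. The vector $\hat a$ is unbiased for $a$. Its variance in every unit direction is $O(1/n)$, by (c.3) and $E(Z^2\mid X)\le3$.

Let $\Omega=\{\hat a^Ta\ge\|a\|^2/2\}$. Markov's inequality gives $\Pr(\Omega^c)\lesssim(\sqrt n\,\tau\delta)^{-1}$. Also,

$$E\,\frac{1_\Omega}{\tau_W}\le\frac{\Delta\,E\|\hat a\|}{\|a\|^2}\lesssim\frac1\tau+\frac{\sqrt{q/n}}{\tau^2\delta}\lesssim\frac1{\tau_n}.$$

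The function $\Lambda(\delta,t)$ is nondecreasing in $t$, and $\Lambda(\delta,t)/t$ is nonincreasing. So on $\Omega$,

$$\Lambda(\delta,\tau_W)^{-1}\le(1+\tau_n/\tau_W)\,\Lambda(\delta,\tau_n)^{-1}.$$

By (15), $E(\ell1_\Omega)\lesssim\{\sqrt n\Lambda(\delta,\tau_n)\}^{-1}$. On the complement, (15) and (6) give

$$E(\ell1_{\Omega^c})\lesssim n^{-1/2}\min\{\delta^{-6},(\tau\delta)^{-1}\}\le\{\sqrt n\,\Lambda(\delta,\tau_n)\}^{-1}.$$

Together with $\ell\le1$, this proves the first bound.

For the second bound, let $\mathbf P_n$ and $\mathbf P$ denote empirical and true expectations. We use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Since $\mathcal G$ has VC dimension $q+1$, any square-integrable function $F$ of $(X,Z)$ satisfies

$$E\sup_{g\in\mathcal G}|(\mathbf P_n-\mathbf P)(Fg)|\lesssim(q\,EF^2/n)^{1/2}.$$

Applying it with $F=Z$ and $F=1$ shows that

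$$M=\sup_{g\in\mathcal G,\ |m'|\le1}\big|(\mathbf P_n-\mathbf P)\{(Z-m')g(X)\}\big|$$

has mean $O(\sqrt{q/n})$. By (1) and the definition of $\hat g$, we have $\mathcal E(\hat g)\le2(M+|\hat m-m|)/\Delta$. Since also $\mathcal E(\hat g)\le1$, we obtain $\mathcal E(\hat g)\le2M/\delta+2\ell(\hat\theta,\theta)$. Taking expectations completes the proof. ∎

### Proof of Theorem 3

We first construct mixtures that share three moments but disagree about which class is the more common.

**Lemma 2**—Consider the triples (i) $(\kappa_3,\kappa_4,\kappa_5)$, (ii) $(c_2,\kappa_3,\kappa_4)$ and (iii) $(c_2,c_3,\kappa_3)$. For each triple there is a point $u_0=(1,0,\gamma_0)$ with the following property. For every sufficiently small $\epsilon>0$, there are $u,u'$ within $O(\epsilon)$ of $u_0$ at which the triple takes the same value, while $\beta\asymp\epsilon$ and $-\beta'\asymp\epsilon$.

*Proof.* In each case we give a smooth curve through $u_0$, parametrized by $\alpha$, along which two of the three quantities are constant. At $\alpha=1$, the remaining quantity will have a nondegenerate extremum and $\dot\beta$ will be nonzero. Nearby values of that quantity are then taken once on each side of $\alpha=1$, at comparable distances, which proves the lemma.

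For (ii) and (iii), hold $c_2=\gamma_0$ and $\kappa_3=3\gamma_0$, so that $\beta=\frac32\gamma_0(1-1/\alpha)$. For (ii), take $\gamma_0^2=4/3$. By (7), $\kappa_4=12-2\alpha^2-2\alpha-6/\alpha$, whose first two derivatives at 1 are $0$ and $-16$. For (iii), take $\gamma_0=2/3$. Then $c_3=\beta\kappa_3/\alpha-2\alpha=2/\alpha-2/\alpha^2-2\alpha$, whose first two derivatives at 1 are $0$ and $-8$.

For (i), eliminating $\beta$ from (2) gives

$$\kappa_4=\frac{\kappa_3^2}\alpha-2\alpha^2-6\alpha\gamma^2,\qquad
\kappa_5=-\frac{2\kappa_3^3}{\alpha^2}-2\alpha\kappa_3+\frac{3\kappa_3\kappa_4}\alpha+\gamma\Big(\frac{4\kappa_3^2}\alpha-2\alpha^2-3\kappa_4\Big).$$

Let $b=\gamma_0^2=(12+8\sqrt6)/45$, the positive root of $135b^2-72b-16$. Near $\alpha=1$, set $\gamma=\gamma_0\psi$ and $\beta=3\gamma_0(1/\alpha-\psi)$, where $\psi>0$ is defined by

$$6b\psi^2=9b/\alpha^2-2\alpha-(3b-2)/\alpha .$$

Then $\kappa_3=3\gamma_0$ and $\kappa_4=3b-2$ are constant, and

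$$\kappa_5/\gamma_0=-54b/\alpha^2-6\alpha+9(3b-2)/\alpha+\psi\,(36b/\alpha-2\alpha^2-9b+6).$$

At $\alpha=1$,

$$\psi=1,\qquad\dot\psi=-\frac54-\frac1{3b}=-\frac{1+\sqrt6}2,\qquad\ddot\psi=4+\frac1{3b}-\dot\psi^2=\frac32 .$$

The first derivative of $\kappa_5/\gamma_0$ at 1 is therefore $(135b^2-72b-16)/(12b)=0$. The second derivative is $(36\sqrt6-\frac{243}2)b+4\sqrt6-30<0$. Finally, $\dot\beta=3\gamma_0(\sqrt6-1)/2\ne0$. ∎

*The marker distributions.* Take a pair from Lemma 2. For the point $u$, define

$$\Delta_u=(\beta^2+4\alpha)^{1/2},\qquad p=(1-\beta/\Delta_u)/2,\qquad U_1=(1-p)\Delta_u,\qquad U_{-1}=-p\Delta_u .$$

Let $f_d$ be the density of $N\{\delta U_d,\ 1+\delta^2(\gamma U_d-\alpha)\}$, and put

$$f=pf_1+(1-p)f_{-1},\qquad k=(f_1-f_{-1})/\Delta_u .$$

Define $p',f',k'$ from $u'$ in the same way. For small $\epsilon$ and $\delta_0$, we have $\Delta_u,\Delta_{u'}\in[3/2,5/2]$, and the parameter bounds in (c.1) and (c.2) hold. Moreover,

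$$\tfrac12-p\asymp\epsilon,\qquad p'-\tfrac12\asymp\epsilon. \tag{16}$$

By Section 2.2, the Laplace transforms of $f$ and $k$ are $e^{t^2/2}M_u(\delta t)$ and $e^{t^2/2}N_u(\delta t)$, where, near zero,

$$M_u(t)=\exp\sum_{j\ge3}\frac{\kappa_j(u)t^j}{j!},\qquad N_u(t)=M_u(t)\,\frac{\dot K(t+\gamma t^2/2)}\alpha=t+\frac{c_2t^2}2+\frac{c_3t^3}6+O(t^4).$$

Set $(J,L)=(6,2)$, $(5,3)$ and $(4,4)$ in cases (i), (ii) and (iii), respectively. At $\delta=0$, the $\delta$-derivatives of $f-f'$ of order below $J$ vanish, and so do those of $k-k'$ of order below $L$. Also $k=0$ at $\delta=0$.

For $u$ near $u_0$ and $|\delta|\le\delta_0$, all derivatives of $f$ and $k$ in $(u,\delta)$ of order at most seven are $O(e^{-0.4z^2})$, whereas $f,f'\gtrsim e^{-0.6z^2}$. Apply Taylor's formula in $\delta$, and then the mean value theorem in $u$ to the remainder. This gives

$$\int\frac{(f-f')^2}{f\wedge f'}\lesssim\epsilon^2\delta^{2J},\qquad\int\frac{(k-k')^2}f\lesssim\epsilon^2\delta^{2L},\qquad\int\frac{k^2}f\lesssim\delta^2. \tag{17}$$

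*The feature distributions.* Let $I=0$ with probability $1/2$, and otherwise let $I$ be uniform on $\{1,\dots,q\}$. Let $Y$ be an independent fair sign. Put $X=0$ if $I=0$, and $X=\sqrt{2q}\,Ye_I$ otherwise, where $e_j$ is the $j$th coordinate vector. For $\xi\in\{-1,1\}^q$, set

$$\Pr(D=1\mid X)=p+\frac{2\tau\,\xi^TX}{\Delta_u\sqrt{2q}},$$

and draw $Z$ from $f_D$. For small $\tau_0$ this is a valid probability, and the Bayes rule is linear. The prevalence is $p$, $E(XX^T)=I_q$, and $\|\mathrm{Cov}(X,D)\|=2\sqrt2\,\tau/\Delta_u\ge\tau$. So the distribution belongs to $\mathcal P$.

Let $Q$ be the law of the observed sample averaged over uniform $\xi$, a standard device from minimax testing (Ingster and Suslina 2003). Define $Q'$ in the same way from $u'$.

*The divergence between $Q$ and $Q'$.* Under $Q$, the pairs $(I_i,Z_i)$ are i.i.d. and independent of $\xi$, with $Z_i\sim f$ independent of $I_i$. Given $\xi$ and these pairs, the observed signs are independent, with

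$$\Pr(Y_i=y)=\{1+y\,\xi_{I_i}\lambda(Z_i)\}/2,\qquad\lambda=2\tau k/f .$$

Since $|k|/f\lesssim1$, we have $|\lambda|,|\lambda'|\lesssim\tau$, and both are at most $1/2$ when $\tau_0$ is small. With norms taken in $L^2(f)$, put $A=\|\lambda\|\vee\|\lambda'\|$ and $B=\|\lambda-\lambda'\|$. From

$$\lambda-\lambda'=2\tau(k-k')/f+\lambda'(f'-f)/f,$$

together with (17) and $L\le J$, we obtain $B\lesssim\epsilon\tau\delta^L$ and $A\lesssim\tau\delta$.

The chain rule gives $\mathrm{KL}(Q,Q')=n\,\mathrm{KL}(f,f')+\mathcal K$, where $\mathcal K$ is the expected divergence between the laws of the observed signs given all the pairs $(I_i,Z_i)$. We claim that

$$\mathcal K\lesssim nB^2\min(1,\,nA^2/q). \tag{18}$$

Revealing $\xi$ can only increase the divergence, and gives $\mathcal K\lesssim nB^2$. So assume $nA^2\le q$.

Given the pairs, the signs in different cells $\{i:I_i=j\}$ are independent, so $\mathcal K$ is a sum over $q$ cells. Fix $j$ and put $\lambda_i=\lambda(Z_i)1(I_i=j)$. Assign independent fair signs to the subjects outside this cell, which does not change the divergence for the cell. Relative to the uniform law on $\{-1,1\}^n$, the signs then have density

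$$\mathcal L=\frac12\sum_{\xi_j=\pm1}\prod_{i=1}^n(1+\xi_jY_i\lambda_i)=\sum_{|\mathcal S|\text{ even}}\lambda_{\mathcal S}\prod_{i\in\mathcal S}Y_i,\qquad\lambda_{\mathcal S}=\prod_{i\in\mathcal S}\lambda_i .$$

By the inequality of arithmetic and geometric means,

$$1/\mathcal L'\le\prod_i(1-\lambda_i'^2)^{-1/2}\le\prod_i(1+\lambda_i'^2).$$

By Parseval's identity, the $\chi^2$ divergence for the cell is therefore at most

$$\prod_i(1+\lambda_i'^2)\sum_{|\mathcal S|\ge2}(\lambda_{\mathcal S}-\lambda'_{\mathcal S})^2 .$$

Consider a set $\mathcal S$ of size $l$. The factors $1+\lambda_i'^2$ with $i\in\mathcal S$ have product at most $2^l$. The other factors are independent of $\lambda_{\mathcal S}-\lambda'_{\mathcal S}$, and their product has mean at most $(1+A^2/q)^n\le e$. Telescoping the product gives

$$E(\lambda_{\mathcal S}-\lambda'_{\mathcal S})^2\le l^2(A^2/q)^{l-1}B^2/q .$$

Since KL is bounded by $\chi^2$, summing over sets and cells yields

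$$\mathcal K\le e\,nB^2\sum_{l\ge2}\frac{2^ll^2}{l!}\Big(\frac{nA^2}q\Big)^{l-1}\lesssim nB^2\,\frac{nA^2}q .$$

This proves (18). Combining it with (17),

$$\mathrm{KL}(Q,Q')\lesssim n\epsilon^2\big(\delta^{2J}+\tau_n^2\delta^{2L}\big).$$

*Proof of (a), and of the term $r_n$ in (b).* By (6), one of the three cases has $\mathrm{KL}(Q,Q')\lesssim n\epsilon^2\Lambda(\delta,\tau_n)^2$. Take that case, with $\epsilon=\epsilon_0r_n$ for a small constant $\epsilon_0$. By Pinsker's inequality, $Q$ and $Q'$ are within $1/2$ in total variation. So every test between them errs with probability at least $1/4$ under one of the two.

Apply this to the tests $1(\tilde p>1/2)$ and $\tilde g(0)$. By (16), an error in the first gives $\ell\gtrsim\epsilon$. An error in the second contradicts the Bayes rule at $X=0$, which has probability $1/2$, and gives $\mathcal E(\tilde g)\gtrsim\epsilon$. The supremum over $\mathcal P$ is at least the average over $\xi$, so both risks are $\gtrsim r_n$.

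*The remaining term in (b).* For $q=1$ this term is dominated by the bound just proved, because $\Lambda\le\delta$. For $q\ge2$, let $Z\mid D=d\sim N(d\delta/2,1)$. Give each of $\pm e_1$ probability $1/4$, with $E(D\mid X=\pm e_1)=\pm2\tau$. For $j\ge2$, give each of $\pm e_j$ probability $1/\{4(q-1)\}$, with $E(D\mid X=\pm e_j)=\pm\xi_j\epsilon$, where $\xi_j=\pm1$ and $\epsilon\le1/2$. These distributions belong to $\mathcal P$ and have linear Bayes rules.

Two of them that differ in one sign $\xi_j$ have sample divergence $O(n\epsilon^2\delta^2/q)$. A wrong decision at $e_j$ adds $\epsilon/\{4(q-1)\}$ to the excess risk. Take $\epsilon=\epsilon_0\{1\wedge\sqrt{q/(n\delta^2)}\}$ with $\epsilon_0$ small. Under uniform $\xi$, the same testing bound shows that each decision at $e_j$ is wrong with probability at least $1/4$. Summing over $j$, as in Assouad's lemma (Tsybakov 2009), gives a risk $\gtrsim\epsilon$. This completes (b).

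*Proof of (c).* Use case (i) of the first construction, with any fixed $\xi$ and $\epsilon=\epsilon_0\{1\wedge(\sqrt n\,\delta^6)^{-1}\}$. By (17), the two laws of $(Z_1,\dots,Z_n)$ are within $1/2$ in total variation. Under both distributions $E(Z\mid X=0)=0$. Thus $\tilde g(0)=\mathrm{sign}(-\tilde m)$ is a test based on the markers alone. It errs with probability at least $1/4$ under one of the two distributions, and by (16) each error costs $\gtrsim\epsilon$. ∎
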